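# On the Inefficiency of the Simple Genetic Algorithm on Linear Functions and on Constraint Problems with Robust Optima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The published runtime lower bounds for the Simple Genetic Algorithm (SGA), with fitness-proportional selection, uniform crossover and standard bit mutation, concern OneMax and population sizes up to $n^{1/4-\varepsilon}$. This paper proves lower bounds for whole problem classes. They hold for every population size and every mutation rate $\chi/n$ with constant $\chi>0$. For a small constant $c>0$, with probability at least $1-e^{-n^c}$, the SGA needs more than $e^{n^c}$ evaluations to optimize any given non-negative linear function with non-zero weights. The same bound holds for finding any given robust optimum of a constraint optimization instance with constant arity and non-negative weights. An optimum is robust if, for some constant $\delta>0$, all points within Hamming distance $n^\delta$ keep a constant fraction of its fitness. The bound also holds for any given optimum of a positive polynomial of constant degree whose maximum is within a constant factor of its minimum. The proof needs neither low diversity nor nearly uniform selection.

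**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Simple Genetic Algorithm, Crossover, Lower Bounds, Linear Functions, Constraint Optimization

## 1. INTRODUCTION

The Simple Genetic Algorithm (**SGA**) was put forward as a general-purpose optimizer [5], and it is a basic question which problems it can solve. Most answers concern variants without crossover. Happ et al. showed that single-individual algorithms with fitness-proportional selection fail on linear functions [6]. For populations on OneMax, lower bounds were given by Neumann, Oliveto and Witt [11], by Lehre [8] and, for arbitrary population sizes, by Doerr [3]. Dang, Eremeev and Lehre treated linear functions for polynomial population sizes of at least $n^{2+\varepsilon}$ and mutation rates $\chi/n$ with $\chi>\ln 2$ [2].

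Crossover was first included by Oliveto and Witt. They proved that the **SGA** needs time $2^{n^{\Omega(1)}}$ on OneMax if the population size satisfies $\mu\le n^{1/8-\varepsilon}$ [12, 13], and later if $\mu\le n^{1/4-\varepsilon}$ [14]. Their proofs use that a small population has little diversity, and that on OneMax this makes selection nearly uniform. The first property is lost in large populations. The second is lost as soon as one bit carries a constant share of the fitness.

In this paper we do without both properties. The algorithm is shown in Figure 1. Parents are drawn with replacement, as in [14].

> **Algorithm (SGA)**
>
> 1. Let $P_0$ consist of $\mu$ independent uniform strings from $\{0,1\}^n$.
> 2. For $t=0,1,\dots$, form $P_{t+1}$ by $\mu$ independent *births*, each as follows.
>    - **Selection:** Draw $x$ and $y$ independently from $P_t$ with probability proportional to $f$ (uniformly if all fitness values are zero).
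>    - **Uniform crossover:** Take each bit independently from $x$ or $y$ with equal probability.
>    - **Mutation:** Flip each bit independently with probability $\chi/n$.

*Figure 1: The Simple GA*

Our main result is a general criterion under which the **SGA**, whatever its population size, misses a given target for $e^{n^c}$ evaluations with probability at least $1-e^{-n^c}$. The criterion applies to:

- the optimum of every non-negative linear function with non-zero weights;
- every robust optimum of a sum of non-negative subfunctions on a constant number of bits each, with arbitrary weights and overlaps, such as weighted MAX-$k$-SAT, MAX-CUT and NK landscapes;
- every optimum of a positive constant-degree polynomial with bounded ratio $\max f/\min f$;
- every optimum of any function with bounded ratio in which linearly many bits each have relative effect $n^{-\Omega(1)}$, however the function depends on the other bits.

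To our knowledge these are the first superpolynomial lower bounds for the **SGA** with crossover on these classes. The constant $c$ is small. We show that the algorithm stays at distance $n^c$ from the target, whereas [12, 13, 14] obtain a linear distance in their setting.

The difficulty is the following. Near the target, many bits have almost no effect on fitness, and mutation spoils them at a constant total rate. The other bits may be under strong selection. An individual with few spoiled bits can therefore spread quickly because of what it carries elsewhere, an effect known as hitchhiking [9]. Among individuals with about $D$ spoiled bits, differences of order $\sqrt D$ are to be expected, which is far more than mutation restores in one generation.

We therefore judge an individual by the average number of spoiled bits of its ancestors $O(\log n)$ generations back. Strong selection changes the distribution of family trees drastically, but it hardly affects the sampling noise at the nearly neutral bits, and this noise averages out over the ancestors. For all but a few individuals, the ancestral average thus exceeds the mean of the parents' averages. A high moment keeps the exceptions from spreading. Finally, a small group that runs ahead of the population is likely to disappear, since its members rarely mate with each other.

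Several ingredients have precedents. Family trees appear in runtime analysis in [18]. The infinite population model is studied in [17], and it is compared with finite populations under crossover alone in [15]. The halving of associations between unlinked loci [16] and averaging along a pedigree [1] are familiar in population genetics.

Section 2 analyzes the nearly neutral positions and settles small populations. Section 3 proves the criterion and applies it to the classes above.

## 2. ANALYSIS OF NEUTRAL POSITIONS

### 2.1 Setting and Progress per Step

Let $\chi>0$, $\alpha,\beta\in(0,1]$ and $\delta\in(0,1/2]$ be constants, and let $n$ be sufficiently large in terms of them. The fitness function is non-negative and not identically zero. Scaling does not affect the algorithm, so we assume $\max f=1$. We write $x^i$ for $x$ with bit $i$ flipped.

A *target* prescribes the bit values on a set $I$ of positions. For $I=\{1,\dots,n\}$ it is a single string. By symmetry we may take all prescribed values to be one. Let $d(x)$ be the number of zeros of $x$ in $I$, and put
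$$B:=\{x: d(x)\le n^\delta\},\qquad b:=\min_{x\in B}f(x),\qquad \eta:=n^{-\delta}.$$

**Definition 1.** Position $i$ is *neutral at* $x$ if $(1-\eta)f(x)\le f(x^i)\le f(x)+\eta b$. We consider three conditions.

- **(C1) Neutrality.** We have $b>0$, and there is a set $N\subseteq I$ of at least $\alpha n$ positions that are all neutral at every $x\in B$. At each $x\notin B$, all but at most $\eta n$ of them are neutral.
- **(C2) Heritability.** For all $x,y$, the offspring $w$ of $x$ and $y$ satisfies $E(f(w))\ge\beta f(x)$.
- **(C3) Robustness.** $b\ge\beta$.

Until Section 3.3 we assume (C1) and (C2). We use the constants
$$\rho:=10^{-4}\beta^4,\quad \kappa:=\rho\beta^4/2,\quad K:=\lceil 2/\kappa^2\rceil,\quad p:=\lceil\log_2(8K)\rceil,\quad \Delta:=\alpha\chi/2.$$
Let $r$ be the power of two with $n^{2c}\le r<2n^{2c}$, and define
$$L:=\log_2 r,\quad \sigma:=r^{13},\quad T:=r^{22},\quad J:=(p+2)\log_2T,\quad M:=2^{J+2}T,\quad \theta:=\frac1{Mr^2}.$$
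The quantities $\sigma,T,M,1/\theta$ and $(4K)^J$ are bounded by powers of $r$ whose exponents depend only on $\beta$. We write $\mathrm{poly}(r)$ for such a bound. We fix $c>0$ so small that each of the finitely many $\mathrm{poly}(r)$ terms below is $o(n^{\delta/3})$.

We assume $\mu\le e^{\sqrt r}$ and consider only generations $t\le e^{\sqrt r}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(r)}$. This is preserved by union bounds over all generations, all individuals and $\mathrm{poly}(r)$ further choices, and we take such unions without comment.

Let $Z(x)$ and $Y(x)$ count the zeros of $x$ in $N$ and in $I\setminus N$, respectively. Our measure of distance is
$$V(x):=Z(x)+\theta Y(x),\qquad v_t:=\min_{x\in P_t}V(x).$$
Note that $\theta d\le V\le d$. By Chernoff bounds, w.o.p. $v_0\ge\alpha n/4>T$. The aim is to prove that w.o.p. $v_t>r$ for all $t$.

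A birth of $w$ from $x$ and $y$ is *regular* if
$$\Bigl|\sqrt{U(w)}-\sqrt{(U(x)+U(y))/2}\Bigr|\le2\sqrt r\qquad\text{for each }U\in\{V,Y,Z\}.$$

**Lemma 1.** *For any two parents, each of these three inequalities fails with probability at most $2e^{-r}$. Hence w.o.p. all births are regular.*

**Proof.** $U(w)$ is a sum of independent variables in $[0,1]$. Its mean $m$ differs from the parental average by at most $\chi\le r$, so the two square roots differ by at most $\sqrt r$. By Chernoff bounds, the upper tail at $a\ge m$ and the lower tail at $a\le m$ are at most $\exp(-(a\ln(a/m)-a+m))$. Since $\ln(a/m)\ge2(1-\sqrt{m/a})$, this is at most $\exp(-(\sqrt a-\sqrt m)^2)$. □

Let $V_j(w)$ be the average of $V$ over the $2^j$ ancestors of $w$ that lived $j$ generations earlier, counted with multiplicity. Define $Y_j$ and $Z_j$ likewise. If the births involved are regular, Minkowski's inequality gives
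$$\sqrt{V_{j+1}(w)}\le\sqrt{V_j(w)}+2\sqrt r. \tag{1}$$
Since $\sigma=r^2\sqrt T$ and $J=O(\log r)$, it follows that
$$V_j(w)\le V(w)+\sigma\qquad\text{if } j\le J\text{ and }V(w)\le r^2T. \tag{2}$$

### 2.2 Small Populations

In a small population, an additional mutation at a neutral position goes almost unnoticed. A switching argument, of the kind used in combinatorial enumeration, makes this precise.

**Lemma 2.** *If $\mu\le n^{\delta/3}$, then w.o.p. $v_t>r$ for all $t$.*

**Proof.** Fix $t$ and an index in $P_t$, and let $X$ be the individual with this index. Put $s:=t-r^2$. Suppose that all births are regular and $V(X)\le r$. By (1), each of the preceding generations, up to $r^2$ steps back, contains an individual with $V\le9r^5$, and so with $d\le n^\delta/2$. As $v_0>T$, we may assume $s\ge0$. We condition on $P_s$.

A *record* lists the parent indices, crossover masks and mutation masks of all births in generations $s+1,\dots,t$. For $0\le j\le r$, let $\mathcal A_j$ be the set of records in which

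- $Z(X)\le r+j$,
- each of $P_s,\dots,P_{t-1}$ contains an individual with $d\le n^\delta/2+j$, and
- mutation flips at most $\alpha n/4+j$ bits in total.

The expected number of flips is $\chi\mu r^2=o(n)$, so w.o.p. there are at most $\alpha n/4$. It therefore suffices to show $\Pr(\mathcal A_0)\le e^{-r}$.

Take a record in $\mathcal A_j$ with $j<r$. Call $i\in N$ *free* if $X_i=1$, the record has no mutation at position $i$, and $i$ is neutral at every member of $P_s,\dots,P_{t-1}$. The number of free positions is at least
$$\alpha n-2r-(\alpha n/4+r)-\mu r^2\eta n\ge\alpha n/2.$$
Choose a free $i$ and one of the $r^2$ generations of the record. The crossover masks identify the individual of that generation from which $X$ inherits bit $i$ (in generation $t$ this is $X$). Add a mutation at position $i$ to its birth. Every individual changes at most in bit $i$, and $X_i$ becomes zero. The new record lies in $\mathcal A_{j+1}$.

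Each selection probability is a fitness value divided by a total fitness. The numerator is multiplied by at least $1-\eta$. The denominator was at least $b$, since the population met $B$, and it grows by at most $\mu\eta b$. Hence the probability of the record is multiplied by at least
$$\frac\chi n\Bigl(\frac{1-\eta}{1+\mu\eta}\Bigr)^{2\mu r^2}\ge\frac{\chi}{2n},$$
where we used $\mu^2r^2\eta=o(1)$.

The new record has exactly one mutation at position $i$. Together with $i$, it therefore determines the old record and the chosen generation. Moreover, $i$ is one of the at most $2r$ zeros of $X$ in $N$. Double counting yields
$$2r\Pr(\mathcal A_{j+1})\ge\frac{\alpha n}2\cdot r^2\cdot\frac\chi{2n}\Pr(\mathcal A_j).$$
Thus $\Pr(\mathcal A_0)\le(8/(\alpha\chi r))^r\le e^{-r}$. □

### 2.3 Large Populations

Lemmas 3 to 8 assume $n^{\delta/3}<\mu\le e^{\sqrt r}$, so that $\mu$ exceeds all our $\mathrm{poly}(r)$ terms.

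Let $\bar f_t$ be the mean fitness of $P_t$. Let $\varphi_t$ be the expected fitness of a parent selected from $P_t$, and let $q_t(a)$ be the probability that this parent has $V\le a$. If $\bar f_t>0$, then $\varphi_t=\sum f(x)^2/\sum f(x)$ with sums over $P_t$. So in all cases
$$\varphi_t\ge\Bigl(\frac1\mu\sum_{x\in P_t}f(x)^2\Bigr)^{1/2}\ge\bar f_t. \tag{3}$$

**Definition 2.** Generation $t$ is *low* if $\bar f_t<1/K$. It is *weak at level* $a$ if $q_t(a)\le\max\{\rho\varphi_t,\,1/(4\sqrt\mu)\}$.

A *family tree* of depth $j$ is a complete binary tree labeled by bit strings, in which each inner node is regarded as the offspring of the two nodes below it. Its fitness is that of its root. Given a distribution $\nu$ on trees of depth $j$ with positive mean fitness, we define a distribution $\Gamma\nu$ on trees of depth $j+1$. Draw two trees independently from $\nu$ weighted by fitness, and join them by an offspring of their roots. By (C2), $\Gamma\nu$ again has positive mean fitness. This is the infinite population model with ancestry recorded.

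A tree of depth $J+1$ with root $w$ is *bad* if all its births are regular and
$$V_J(w)<\min\{V_{J+1}(w)+\Delta,\;T\}.$$

**Lemma 3.** *For every distribution $\nu$ on strings with positive mean fitness, a tree drawn from $\Gamma^{J+1}\nu$ is bad with probability $O(T2^{-J})$.*

**Proof.** Let $Q$ be the distribution of a tree built without selection from independent leaves with distribution $\nu$. By induction on the depth, $\Gamma^{J+1}\nu$ is $Q$ reweighted in proportion to the product $\Pi$ of the fitness values of all non-root nodes.

Let $\omega$ consist of the leaves and of the bits outside $N$ of all inner nodes. Under $Q$, different positions evolve independently given the leaves. So under $Q(\cdot\mid\omega)$ the bits in $N$ arise from the leaves by plain crossover and mutation.

Fix an $\omega$ of positive probability that extends to a bad tree. In that tree the nodes at depth $J$ have $V\le2^JT$. Regularity then gives $V\le M$ at all nodes, and (1) gives $V_{J+1}\le2T$. Hence $\omega$ has the following properties:

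- all leaves have $Z\le M$, and $Z_{J+1}\le2T$;
- all nodes have $Y\le M/\theta$;
- $\theta(Y_{J+1}-Y_J)\le\theta\bigl(4\sqrt{rM/\theta}+4r\bigr)=o(1)$, by regularity for $Y$.

Let $\mathcal E$ be the event that all nodes have $Z\le2M$. It contains every bad extension of $\omega$. Since $\sqrt M+2(J+1)\sqrt r\le\sqrt{2M}$, Lemma 1 applied to $Z$ gives $Q(\mathcal E\mid\omega)\ge1/2$.

For a node $x$, let $x^\circ$ be $x$ with all bits in $N$ set to one. It is determined by $\omega$. On $\mathcal E$ we have $d(x)\le2M+M/\theta\le n^\delta$, so $x$ is reached from $x^\circ$ by at most $2M$ flips in $N$ without leaving $B$. By (C1), each flip multiplies the fitness by a factor in $[1-\eta,1+\eta]$. As $2^JM\eta=o(1)$, the weight $\Pi$ is positive on $\mathcal E$ and, given $\omega$, varies there by a factor of at most 2. Therefore
$$\Pr(\text{bad}\mid\omega)\le\frac{\Pr(\text{bad}\mid\omega)}{\Pr(\mathcal E\mid\omega)}\le2\,\frac{Q(\text{bad}\mid\omega)}{Q(\mathcal E\mid\omega)}\le4\,Q(\text{bad}\mid\omega).$$

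By the third property, a bad extension has $Z_J<Z_{J+1}+\Delta+o(1)$. Under $Q(\cdot\mid\omega)$, the variable $2^JZ_J$ is a sum of independent Bernoulli variables, and
$$E(Z_J)=(1-2\chi/n)Z_{J+1}+\chi|N|/n\ge Z_{J+1}+2\Delta-o(1).$$
Moreover $\mathrm{Var}(Z_J)\le2^{-J}E(Z_J)\le3T2^{-J}$. Chebyshev's inequality gives $Q(\text{bad}\mid\omega)=O(T2^{-J})$. Averaging over $\omega$ finishes the proof. □

We transfer this bound to the finite population by expressing selection as rejection sampling.

**Lemma 4.** *W.o.p. the following holds for all $s$. If none of the generations $s,\dots,s+J$ is low, then the fraction of individuals in $P_{s+J+1}$ with a bad family tree is $O(T2^{-J})$.*

**Proof.** Put $D:=J+1$ and $m_j:=r(4K)^{D-j}$ for $0\le j\le D$. We define functions $\psi_j$, with values in $[0,1]$, of $m_j$ trees of depth $j$. Let $\psi_D$ indicate that its first argument is bad. For $j<D$, let $\psi_j$ be the expected result of the following experiment.

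Accept each argument independently with probability equal to its fitness. If fewer than $2m_{j+1}$ are accepted, return 0. Otherwise pair up the first $2m_{j+1}$ accepted trees, join each pair by an offspring, and return $\psi_{j+1}$ of the resulting trees.

Let $\Psi_j(\nu)$ be the expectation of $\psi_j$ on independent samples from $\nu$. Given which samples are accepted, the accepted ones are independent fitness-proportional samples. Hence, if $\nu$ has mean fitness $\bar f>0$,
$$\Psi_j(\nu)=\Pr\bigl(\mathrm{Bin}(m_j,\bar f)\ge2m_{j+1}\bigr)\cdot\Psi_{j+1}(\Gamma\nu). \tag{4}$$
For $\bar f\ge1/K$ the binomial variable has mean at least $4m_{j+1}$, so the first factor is at least $1-e^{-r/2}$.

Let $\nu_j$ be the empirical distribution of the depth-$j$ family trees of $P_{s+j}$. Condition on the run up to generation $s+j$, and suppose that this generation is not low. Then $\nu_{j+1}$ is the empirical distribution of $\mu$ independent samples from $\Gamma\nu_j$. When $m_{j+1}$ of them are drawn with replacement, an index repeats with probability at most $m_0^2/\mu$. So
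$$E(\Psi_{j+1}(\nu_{j+1}))\le\Psi_{j+1}(\Gamma\nu_j)+m_0^2/\mu.$$

By McDiarmid's inequality [10], a function of $\mu$ independent variables, each of which can change it by at most $a$, exceeds its mean by $z$ with probability at most $\exp(-2z^2/(\mu a^2))$. Here $a=m_0/\mu$. Together with (4), we get w.o.p.
$$\Psi_{j+1}(\nu_{j+1})\le\Psi_j(\nu_j)+e^{-r/2}+\frac{m_0^2}\mu+m_0\sqrt{\frac r\mu}\le\Psi_j(\nu_j)+\frac{2^{-J}}D,$$
since $m_0=\mathrm{poly}(r)$.

The fraction of bad trees is $\Psi_D(\nu_D)\le\Psi_0(\nu_0)+2^{-J}$. Repeated use of (4) gives $\Psi_0(\nu_0)\le\Psi_D(\Gamma^D\nu_0)$, which is $O(T2^{-J})$ by Lemma 3. □

The descendants of the exceptional individuals may multiply, but their advantage is typically halved in each generation. In the $p$-th moment the second effect prevails. As a result, the bulk of the population cannot advance while the mean fitness is not low.

**Lemma 5.** *W.o.p. the following holds for all integers $0\le h\le T$ and all $s,t$ with $t\ge s+J$. If $v_s\ge h$ and none of the generations $s,\dots,t$ is low, then generation $t$ is weak at level $h-2\sigma$.*

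**Proof.** Let $\varepsilon:=\Delta/T$ and $u(x):=(h-V_J(x))_+/T\in[0,1]$, where $(a)_+:=\max\{a,0\}$. Let $\Phi_t$ be the mean of $u^p$ over $P_t$. We show by induction that $\Phi_t\le\varepsilon^p/K$. Since $v_s\ge h$, we have $\Phi_{s+J}=0$.

Suppose that $\Phi_t\le\varepsilon^p/K$ and that the generations $s,\dots,t$ are not low. Each individual is selected with probability at most $K/\mu$, so a selected parent $x$ satisfies
$$E(u(x)^p)\le\varepsilon^p. \tag{5}$$
An offspring $w$ of $x$ and $y$ has $V_{J+1}(w)=(V_J(x)+V_J(y))/2$. If its tree is not bad and all births are regular, then
$$u(w)^p\le g(x,y):=\Bigl(\frac{u(x)+u(y)}2-\varepsilon\Bigr)_+^p.$$
Let $u(x)\ge u(y)$ without loss of generality. If $u(y)\le2\varepsilon$, then $g\le2^{-p}u(x)^p$. Otherwise $g\le u(x)^p\le u(x)^p(u(y)/(2\varepsilon))^p$. In both cases
$$g(x,y)\le2^{-p}\bigl(u(x)^p+u(y)^p\bigr)+(2\varepsilon)^{-p}u(x)^pu(y)^p.$$
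The parents are independent, so (5) gives $E(g)\le3\cdot2^{-p}\varepsilon^p\le3\varepsilon^p/(8K)$. By Hoeffding's inequality, w.o.p. the mean of $g$ over the $\mu$ births is at most $\varepsilon^p/(2K)$. By Lemma 4, bad trees contribute $O(T2^{-J})=O(T^{-p-1})=o(\varepsilon^p)$ to $\Phi_{t+1}$. This completes the induction.

By (2), $V(x)\le h-2\sigma$ implies $u(x)\ge\sigma/T$. Markov's inequality, (5) and (3) yield
$$q_t(h-2\sigma)\le(\Delta/\sigma)^p\le\rho/K\le\rho\varphi_t.\qquad\square$$

## 3. ANALYSIS OF THE SGA

Lemma 5 leaves two ways of approaching the target. A few individuals might run ahead of the bulk, or the mean fitness might often be low. We exclude both.

### 3.1 Outliers and Mean Fitness

The first lemma requires no lower bound on the mean fitness, which lets us use it afterwards to derive one.

**Lemma 6.** *W.o.p. the following holds for all integers $h\ge0$ and $a\ge\sigma$ with $h+r^2a\le r^2T$. Every interval of generations throughout which $h\le v_t\le h+a$ contains at most $r^2$ generations that are weak at level $h+r^2a$.*

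**Proof.** Let generation $t$ be weak at this level. Say that an *exit* occurs if, by generation $t+L$, a birth is irregular or $v$ leaves $[h,h+a]$. We claim that, given the past, an exit has probability at least $1/2$.

Put $a_j:=h+4^{L-j}a$ and $\rho_j:=\rho^{(3/2)^j}$, so that $a_0=h+r^2a$. Consider a step $j<L$ before an exit. Write $q:=q_{t+j}(a_j)$ and $\varphi:=\varphi_{t+j}$. Assume inductively that $q\le\max\{\rho_j\varphi,1/(4\sqrt\mu)\}$, which holds for $j=0$.

By (2) and $v_{t+j}\ge h$, both parents of a regular offspring with $V\le a_{j+1}$ have
$$V\le2a_{j+1}+2\sigma-h\le a_j.$$
Let $S$ be the fraction of births in the next generation in which both parents have $V\le a_j$. Then $E(S)=q^2$, and $S=0$ forces an exit.

If $q\le1/(4\sqrt\mu)$, then $\Pr(S>0)\le\mu q^2\le1/16$, and we stop.

Otherwise $0<q\le\rho_j\varphi$. By (C2), $\bar f:=\bar f_{t+j+1}$ has mean $m\ge\beta\varphi$, and its variance is at most $m/\mu$. Chebyshev's inequality gives $\Pr(\bar f<\beta\varphi/2)\le4/(\mu\beta\varphi)$. Also $\Pr(S>0)\le\mu\rho_j^2\varphi^2$. The probability that both events occur is at most the geometric mean of these bounds, which is at most $2\rho_j/\sqrt\beta$. By Markov's inequality,
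$$\Pr\bigl(S>\rho_{j+1}(\beta\varphi/2)^2\bigr)\le4\sqrt{\rho_j}/\beta^2.$$
So, except with probability $6\sqrt{\rho_j}/\beta^2$, either an exit occurs or
$$q_{t+j+1}(a_{j+1})\le S/\bar f\le\rho_{j+1}\bar f\le\rho_{j+1}\varphi_{t+j+1},$$
and the induction continues.

Since $(3/2)^{L-1}\ge\sqrt r$, we have $\rho_{L-1}\le e^{-\sqrt r}\le1/(4\sqrt\mu)$. Hence we stop at step $L-1$ at the latest. The probability of no exit is at most $1/16+6\beta^{-2}\sum_j\sqrt{\rho_j}\le1/2$, as claimed.

Now fix the first generation of the interval. Start a trial at the first weak generation, and start each further trial at the first weak generation at least $L$ steps after the previous start. If the interval contains more than $r^2$ weak generations and all births are regular, then the first $r$ trials end inside it without an exit. This has probability at most $2^{-r}$. □

**Lemma 7.** *Assume (C3). W.o.p. every interval of generations throughout which $v_t\le T$ contains at most $r^3$ low generations.*

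**Proof.** Suppose that generation $t$ is not weak at level $r^2T$, and let $q:=q_t(r^2T)$. Individuals with $V\le r^2T$ lie in $B$ and so have fitness at least $\beta$. Hence $\varphi_t\ge\beta q\ge e^{-\sqrt r}$.

By (C2) and Jensen's inequality, an offspring $w$ satisfies $E(f(w)^2)\ge\beta^4q$. Since $\mu q\ge\sqrt\mu/4$, Chernoff bounds show that w.o.p. the mean of $f^2$ over $P_{t+1}$ is at least $\beta^4q/2\ge\kappa\varphi_t$. Using (3) and $f\ge f^2$, we obtain
$$\varphi_{t+1}\ge\sqrt{\kappa\varphi_t}\qquad\text{and}\qquad\bar f_{t+1}\ge\kappa\varphi_t.$$
If none of the generations $t,\dots,t+L$ is weak at level $r^2T$, iteration gives $\varphi_{t+L}\ge\kappa(\varphi_t/\kappa)^{1/r}\ge\kappa/2$. Then $\bar f_{t+L+1}\ge\kappa^2/2\ge1/K$.

Consequently, a low generation of the interval is among its first $L+1$ generations or comes at most $L+1$ steps after one of its weak generations. By Lemma 6 with $h=0$ and $a=T$, there are at most $(r^2+1)(L+1)\le r^3$ of these. □

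A linear function with very unequal weights can violate (C3). In that case we use that selection compensates for the sampling noise in the mean fitness.

**Lemma 8.** *If $f$ is linear, possibly with a constant term, then w.o.p. no generation $t\ge1$ is low.*

**Proof.** Let $F_1,\dots,F_\mu\in[0,1]$ be independent and identically distributed with mean $m$ and variance $s^2$. Put $\varphi:=\sum F_i^2/\sum F_i$ (with $0/0:=0$) and $\lambda:=\lfloor\mu/2\rfloor/4$. We first show
$$E(e^{-\lambda\varphi})\le e^{-\lambda m}. \tag{6}$$
The quantity $\varphi$ is at least the empirical mean plus the empirical variance. Hence $\varphi-m$ is at least the average, over all $i\ne j$, of
$$g_{ij}:=(F_i+F_j)/2-m+(F_i-F_j)^2/4.$$
We have $E(g_{ij})=s^2/2$, $E(g_{ij}^2)\le5s^2/4$ and $|g_{ij}|\le5/4$. From $e^z\le1+z+z^2$ for $|z|\le1$ we get $E(e^{-g_{ij}/4})\le1$. Following Hoeffding [7], write the average over all pairs as a mean of averages over $\lfloor\mu/2\rfloor$ disjoint pairs. Disjoint pairs are independent, so Jensen's inequality gives (6).

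A uniform string has expected fitness $m^*\ge1/2$. By linearity, an offspring from $P_t$ has expected fitness $(1-2\chi/n)\varphi_t+(2\chi/n)m^*$. By (6) and Jensen's inequality,
$$E(e^{-\lambda\varphi_0})\le e^{-\lambda/2},\qquad E(e^{-\lambda\varphi_{t+1}})\le e^{-\lambda\chi/n}\bigl(E(e^{-\lambda\varphi_t})\bigr)^{1-2\chi/n}.$$
So $E(e^{-\lambda\varphi_t})\le e^{-\lambda/2}$ for all $t$, and $\Pr(\varphi_t<1/3)\le e^{-\lambda/6}$. If $\varphi_t\ge1/3$, Hoeffding's inequality gives $\bar f_{t+1}\ge1/4\ge1/K$ with probability $1-e^{-\Omega(\mu)}$. □

### 3.2 Distance of the Best Individual

We say that the **SGA** *avoids* a target if, for every population size $\mu$, with probability at least $1-e^{-n^c}$ none of the first $e^{n^c}$ individuals it creates has $d(x)\le n^c$. In each statement below, $c>0$ and the required size of $n$ depend only on $\chi$ and on the constants in the hypotheses.

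**Theorem 1.** *Suppose that (C1) and (C2) hold, and that either (C3) holds or $f$ is linear. Then the* **SGA** *avoids the target.*

**Proof.** If $\mu>e^{\sqrt r}$, all individuals in question are uniform strings, and Chernoff bounds suffice. If $\mu\le n^{\delta/3}$, Lemma 2 applies. Otherwise assume that $v_0>T$, that all births are regular, and that the conclusions of Lemmas 5 and 6 and of Lemma 7 or 8 hold. This fails with probability $e^{-\Omega(r)}\le e^{-n^c}$. Since $d\ge V$ and $r\ge n^c$, it suffices to show $v_t>r$ for all $t$.

Suppose that $v_{t^*}\le r$. Let $t_0$ be the last generation before $t^*$ with $v_{t_0}>T$. By (2), $v_t$ decreases by at most $\sigma$ per step between $t_0$ and $t^*$. For $1\le j\le r^3+2$, put
$$\ell_j:=T-jr^5\sigma\ge T/2,$$
and let $\tau_j$ be the first generation after $t_0$ with $v_t\le\ell_j$.

The interval $(t_0,t^*]$ contains at most $r^3$ low generations. So one of the $r^3+1$ intervals $[\tau_j,\tau_{j+1})$ contains none. For this $j$ we have $v_{\tau_j}\ge\ell_j-\sigma$, and the interval has length at least $r^5-1$. By Lemma 5, its last $2r^2$ generations are all weak at level $\ell_j-3\sigma$.

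Put $h:=\ell_{j+1}$ and $a:=2r^2\sigma$. By the definition of $\tau_{j+1}$ and the bound on the steps, $h\le v_t\le h+a$ throughout these $2r^2$ generations. Moreover,
$$h+r^2a=\ell_j-r^5\sigma+2r^4\sigma\le\ell_j-3\sigma.$$
So all of them are weak at level $h+r^2a$, which contradicts Lemma 6. □

### 3.3 Linear Functions, Constraint Problems and Polynomials

Call $f$ *$k$-bounded* if $f=\sum_jf_j$, where each $f_j$ is non-negative and depends on at most $k$ bits. The number, size and overlap of the subfunctions are unrestricted.

An offspring agrees with its first parent on any $k$ given positions with probability at least $3^{-k}$. Hence $k$-bounded functions satisfy (C2) with $\beta=3^{-k}$. A flip can only reduce the subfunctions containing its position, so
$$\sum_i\bigl(f(x)-f(x^i)\bigr)_+\le kf(x). \tag{7}$$
Thus at every $x$ at most $k/\eta$ positions violate the left inequality in Definition 1, and $k/\eta\le\eta n$ if $\delta\le1/3$. To verify (C1) under (7), it suffices to have $b>0$ and linearly many positions of $I$ whose flip never changes $f$ by more than $\eta b$.

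**Theorem 2.** *On every non-negative linear function with non-zero weights, the* **SGA** *avoids the optimum.*

**Proof.** By symmetry let all weights be positive. Then $f$ is 1-bounded. Take $\delta=1/3$. Let $N$ consist of the $\lfloor n/2\rfloor$ positions of smallest weight, and let $w^*$ be the largest weight in $N$. Then $b\ge(n/2-n^\delta)w^*>0$, so $w^*\le\eta b$. Hence (C1) and (C2) hold, and Theorem 1 applies. □

**Theorem 3.** *Let $k$, $\alpha$, $\beta$ and $\delta$ be positive constants, and let $f$ be non-negative with $\max f=1$. The* **SGA** *avoids the target in each of the following cases.*

1. *$f$ is $k$-bounded, and the target prescribes at least $\alpha n$ positions and satisfies (C3).*
2. *$f$ is a polynomial of degree at most $k$ with $\min f\ge\beta$, and the target is a single string.*
3. *$\min f\ge\beta$, and the target prescribes at least $\alpha n$ positions whose flip never changes $f$ by more than $n^{-\delta}$.*
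4. *$f$ is submodular, and the target satisfies (C3) and prescribes at least $\alpha n$ positions whose flip never changes $f$ by more than $n^{-\delta}$.*

**Proof.** Condition (C3) holds in every case and is preserved when $\beta$ or $\delta$ is decreased. In cases 2 and 3, (C2) is immediate. We check the remaining conditions of Theorem 1 with suitably decreased constants.

*Case 1.* Take $\delta\le1/3$. Evaluating $f$ at a uniform string shows $\sum_j\max f_j\le2^k$. Flipping bit $i$ changes $f$ by at most the sum of $\max f_j$ over the subfunctions containing $i$. These bounds add up to at most $k2^k$. So for at least half of the positions in $I$ the bound is $O(1/n)\le\eta b$, and (7) gives (C1).

*Case 2.* Take $\delta\le1/(k+3)$. Fix a string $x$, let $y_i$ indicate that its $i$-th bit is flipped, and write $f=\sum_{|S|\le k}c_S\prod_{i\in S}y_i$. This multilinear polynomial is bounded by 1 on $[0,1]^n$. For $y\in\{0,1\}^n$, the map $s\mapsto f(sy)$ is therefore a polynomial of degree at most $k$ that is bounded by 1 on $[0,1]$. So its coefficients
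$$h_j(y)=\sum_{|S|=j}c_S\prod_{i\in S}y_i$$
are bounded in terms of $k$. The Walsh coefficient of $h_j$ at a set $S$ of size $j$ is $\pm2^{-j}c_S$. Parseval's identity gives $\sum_Sc_S^2=O(1)$.

The terms with $|S|=1$ show that at every $x$ at most $O((\beta\eta)^{-2})\le\eta n$ positions are not neutral. Now let $x$ be the target. At least half of the positions $i$ satisfy $\sum_{S\ni i}c_S^2=O(1/n)$, and these form $N$. At a point of $B$, the effect of flipping such an $i$ is, up to sign, a sum of $O(n^{\delta(k-1)})$ of these coefficients. By the Cauchy–Schwarz inequality it is $O(n^{(\delta(k-1)-1)/2})=o(\eta)$. This proves (C1).

*Case 3.* Replace $\delta$ by $\min\{\delta/2,1/3\}$. The given positions are then neutral everywhere.

*Case 4.* Replace $\delta$ in the same way. By submodularity, flipping several zeros together loses at least the sum of the individual losses, and the same holds for several ones. Since $f\ge0$, inequality (7) holds with $k=2$, which gives (C1). For (C2) we use that a non-negative submodular function has, at a uniform point, expected value at least a quarter of its maximum [4]. Uniform crossover samples a uniform point of the subcube spanned by the parents. Mutation changes nothing with probability at least $e^{-\chi}/2$. Hence $E(f(w))\ge e^{-\chi}f(x)/8$. □

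Suppose that $f$ has at most $e^{n^c/2}$ optima, each covered by Theorem 3 with the same constants. A union bound shows that the optimization time exceeds $e^{n^c}$ with probability at least $1-e^{-n^c/2}$. There may be any number of optima if they all match one target covered by the theorem. We give three examples.

- **MAX-$k$-SAT and MAX-CUT.** Take an unweighted instance with $m$ clauses or edges in which each variable occurs at most $mn^{-\varepsilon}$ times, for a constant $\varepsilon>0$. The optimal value is at least $m/2$, and $n^{\varepsilon/2}$ flips lose $o(m)$. So every optimum is robust.
- **NK landscapes.** Take adjacent or random neighborhoods of constant size and independent uniform table entries in $[0,1]$. With probability $1-o(1)$ the optimum is unique and has value at least $n/3$, and no bit occurs in more than $\sqrt n$ subfunctions. The optimum is then robust with $\delta=1/3$.
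- **Arbitrary $k$-bounded functions with an offset.** After adding $\varepsilon\max f$ to $f$, for any constant $\varepsilon>0$, every target is robust.

## 4. CONCLUSIONS

We have proved lower bounds of the form $e^{n^c}$ for the **SGA** with uniform crossover and mutation rate $\chi/n$, valid for every population size. They cover all non-negative linear functions with non-zero weights, robust optima of $k$-bounded functions, and constant-degree polynomials with bounded fitness ratio. The inefficiency found in [12] thus extends to standard combinatorial problems, and neither a large population nor strong selection on some of the bits removes it.

Three questions remain open. We do not know whether robustness can be dropped for $k$-bounded functions with $k\ge2$, as it can for linear functions. We do not know for which of our classes the true runtime is $2^{\Omega(n)}$. Finally, the analysis of large populations uses the independence of positions under uniform crossover, so one-point crossover would need a different argument.
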